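# Exact Consensus with Delays and a Constant Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the consensus algorithm with delayed values can bring all agents to exactly the same value in finitely many steps, from every initial state. We first consider agents that give one fixed weight $\varepsilon\in(0,1)$ to every message they receive, so that only the timing of the messages can be chosen. The delays may have any finite size, and old values may be delivered repeatedly and out of order. We show that, on any strongly connected directed network with at least two agents, some schedule reaches exact consensus if and only if $1/\varepsilon$ is an algebraic integer with no negative real conjugate. Thus the answer does not depend on the network, and a rational gain works if and only if it is a unit fraction. We then let the weights vary and prescribe a positive bound on the delays. For strongly connected networks with a two-way link, we determine exactly how large the self-weights can be if exact consensus is to remain possible.

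## 1 Introduction

In the consensus algorithm of Tsitsiklis [15] (see also Bertsekas and Tsitsiklis [1]), agents repeatedly average their own values with possibly outdated values of their neighbors. Nedić and Ozdaglar [9] analyzed this algorithm by adding a noncomputing agent for each delayed value. They proved that the transition matrices of the enlarged system approach a rank-one matrix at a geometric rate. In their work, as in that of Tsianos and Rabbat [14], the goal is to bound the harm done by the delays.

In this paper, we ask whether the delays can make the transition matrices *reach* their limit. To separate the effect of the delays from that of the weights, we fix a gain $\varepsilon\in(0,1)$. An agent that holds $x$ and receives $y$ moves to $(1-\varepsilon)x+\varepsilon y$. We may choose which present or past value is delivered over which link at each time, and nothing else.

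Our main result (Proposition 1) is that, on every strongly connected network with at least two agents, exact consensus is attainable in this way if and only if

> $1/\varepsilon$ is an algebraic integer and none of its conjugates is a negative real number.

For example, the gains $1/3$, $2^{-1/3}$ and $(3-\sqrt5)/2$ work on every such network, while $2/3$, $2^{-1/2}$ and $(\sqrt5-1)/2$ work on none. The gains that work are dense in $(0,1)$, whereas without delays a given network admits only finitely many. This is an existence result: the schedules reuse and reorder old values, and we do not bound their length or their delays. Our second result (Proposition 2) prescribes the delay bound and lets the weights vary. It gives a threshold on the self-weights, which is sharp whenever the network has a two-way link.

Our work is related to the literature on finite-time consensus without delays. Sundaram and Hadjicostis [13] and Hendrickx et al. [7] use coefficients of either sign that are tailored to the network. The closest works are those of Hendrickx, Shi and Johansson [8] and Shi et al. [12]. The former shows that freely chosen stochastic matrices with positive diagonals reach the exact average on connected undirected graphs, and that a directed graph needs a cycle of even length. The latter treats the gain $1/2$ on complete graphs. With delays, the even cycle is no longer needed: on the directed triangle, where no undelayed schedule with positive self-weights terminates, every gain $1/q$ with integer $q\ge2$ suffices. Finite-time termination under delays has been studied by Prakash et al. [11], in the different sense of detecting approximate agreement. To our knowledge, the question considered here has not been raised before.

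Sets that are closed under $(x,y)\mapsto(1-\varepsilon)x+\varepsilon y$ have been studied by Pinch [10] and by Fenner, Green and Homer [4], and the conjugates of the parameter play a role there as well. In that setting, any two points already constructed may be combined. Our agents can combine only their *current* value with a past value of a neighbor, and this is the main difficulty. We also use the classical link between positive conjugates and polynomials with positive coefficients (see Dubickas [3]). The scalar argument behind Proposition 2 comes from the oscillation theory of delay equations (see Győri and Ladas [5]).

Section 2 describes the model and the assumptions. Section 3 contains the analysis and the two main results, and Section 4 concludes.

## 2 Exact Consensus Problem

### 2.1 Basic Notation and Notions

We write $e_1,\dots,e_m$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $x'$ for the transpose of $x$. A vector is *constant* if it is a multiple of $\mathbf 1$. We write $\mathbb N[z]$ for the polynomials with nonnegative integer coefficients, and $\mathbb N[\beta]$ for the set of their values at $\beta$.

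For a place $v$ of a number field $K$, we denote the absolute value by $|\cdot|_v$ and the completion by $K_v$. At an archimedean place we use the ordinary modulus of the corresponding embedding. Besides the product formula and Dirichlet's theorem on simultaneous approximation, we use the following known facts.

- **(F1)** (Pólya; [6, Theorem 56]) If a real polynomial $F$ is positive on $[0,\infty)$, then $(1+z)^nF(z)$ has nonnegative coefficients for all large $n$.
- **(F2)** (Weak and strong approximation [2]) For a finite set $S$ of places, $K$ is dense in $\prod_{v\in S}K_v$. If $S$ omits an archimedean place, then the ring $O_S=\{z\in K: |z|_v\le1\text{ for all finite }v\notin S\}$ is already dense.
- **(F3)** (Discreteness of $K$ in its adeles [2]) If a subset of $K$ is bounded at every place, and bounded by $1$ at all but finitely many places, then it is finite.

### 2.2 Schedules with Delay

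The network is a directed graph $(V,E)$ without loops, where $V=\{1,\dots,m\}$. Agent $j$ is a *neighbor* of agent $i$ if $(j,i)\in E$. As in [9], the values evolve according to

$$x_i(k+1)=\sum_{j=1}^m a_{ij}(k)\,x_j\big(k-t_{ij}(k)\big).\tag{1}$$

The weights of each agent are nonnegative and sum to $1$. We have $a_{ii}(k)>0$, and $a_{ij}(k)=0$ when $j\ne i$ is not a neighbor of $i$. The delays are integers with $t_{ii}(k)=0$ and $0\le t_{ij}(k)\le k$.

A *schedule* is a choice of weights and delays for finitely many slots $k=0,\dots,T-1$. It determines a stochastic matrix $\Phi$ with $x(T)=\Phi x(0)$. Schedules can be concatenated, and their matrices then multiply. A schedule is *exact* if $x(T)$ is constant for every $x(0)$, that is, if $\Phi=\mathbf 1w'$ for some stochastic vector $w$.

If an exact schedule is continued by using the links cyclically without delay, the resulting run satisfies Assumptions 1–4 of [9] for suitable constants. After finitely many slots, its enlarged transition matrix $\tilde\Phi(k,0)$ is equal to its limit.

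A schedule has *constant gain* $\varepsilon$ if $a_{ij}(k)\in\{0,\varepsilon\}$ for all $j\ne i$ and all $k$. Throughout, we set

$$\beta=1-\varepsilon,\qquad\theta=1/\varepsilon .$$

The *history* of an agent is the set of values it has held so far, including the current one. An agent *reads* $y$ when it replaces its value $x$ by $\beta x+\varepsilon y$, where $y$ is in the history of a neighbor. An agent that starts at $x$ and reads the same value $p$ a total of $n$ times ends at

$$p+\beta^n(x-p).\tag{2}$$

If it instead reads $p+\beta^{k+\nu_k}u_k$ for $k=1,\dots,s$, it ends at

$$p+\beta^s\Big(x-p+\varepsilon\sum_{k=1}^s\beta^{\nu_k}u_k\Big).\tag{3}$$

Thus one agent can generate geometric sequences, and another can add up their terms.

**Example.** Consider two agents with $\varepsilon=1/q$ and $x(0)=(0,1)'$. In every slot, let agent 2 read $x_1(0)$ and let agent 1 read the current value of agent 2. Then $x_2(k)=\beta^k$ and $x_1(k)=k\varepsilon\beta^{k-1}$. These are equal at $k=q-1$, so we have an exact schedule with delays at most $q-2$.

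### 2.3 Assumptions

**Assumption 1** (Connectivity) We have $m\ge2$, and the graph $(V,E)$ is strongly connected.

**Assumption 2** (Admissible Gain) We have $0<\varepsilon<1$, and $\theta=1/\varepsilon$ is an algebraic integer with no negative real conjugate.

The gains $q^{-1/n}$, with $q\ge2$ an integer and $n$ odd, are admissible and are dense in $(0,1)$. In contrast, an exact schedule without delays must contain a singular factor $I-\varepsilon L$, where $L$ is the Laplacian of a subgraph. For a given network, this leaves only finitely many gains.

Under Assumption 2, we set $K=\mathbb Q(\varepsilon)$ and $R=\mathbb Z[\varepsilon]=\mathbb Z[\beta]$. Dividing a monic integer equation of degree $n$ for $\theta$ by $\theta^{n-1}$ shows that $\theta\in R$.

We call an embedding $\sigma:K\to\mathbb R$ *convex* if $0<\sigma(\varepsilon)<1$. Since $\varepsilon$ has no negative conjugate,

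$$\text{every nonnegative real conjugate of }\beta\text{ equals }\sigma(\beta)\text{ for a convex }\sigma.\tag{4}$$

In particular, all such conjugates lie in $(0,1)$.

## 3 Finite-Time Convergence Analysis

We first solve a relaxed problem in which agents may return to their own past values. We then show that the actual agents can be confined to a finite set of values. Once their histories stop growing inside this set, the solution of the relaxed problem can be carried out.

In Lemmas 2–7, Assumptions 1 and 2 are in force, and every schedule has constant gain $\varepsilon$ and consists of one read per slot.

### 3.1 A Consensus Problem with Rollback

We begin with a rank argument, familiar from synchronizing automata, that lets us treat one initial vector at a time.

**Lemma 1** Consider a class of schedules that is closed under concatenation and whose weights lie in a field $\mathbb F\subseteq\mathbb R$. Suppose that every nonconstant $x\in\mathbb F^m$ is taken to a constant vector by some schedule in the class. Then the class contains an exact schedule.

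*Proof.* Choose a schedule whose matrix $\Phi$ has least rank. The image $\Phi\mathbb F^m$ contains $\mathbf 1$. Suppose that it also contains a nonconstant $x$, and append a schedule that takes $x$ to $c\mathbf 1$. The appended schedule annihilates the nonzero vector $x-c\mathbf 1$ of the image. Hence the rank decreases, a contradiction. ∎

Define subsets of $R^m$ by $C_i^0=\{e_i\}$ and

$$C_i^{n+1}=C_i^n\cup\{\beta x+\varepsilon y:\ x\in C_i^n,\ y\in C_j^n,\ (j,i)\in E\},\qquad C_i=\bigcup_nC_i^n.\tag{5}$$

The set $C_i$ consists of the combinations of initial values that agent $i$ could form if agents could roll back to their own past values.

Each coordinate of a vector in $C_i$ is a sum of monomials in $\beta$ and $\varepsilon$, and the coordinates sum to $1$. Hence every convex embedding maps such a vector to a stochastic vector with the same support. We call the vector *positive* if its support is $V$. Let

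$$M=\{u\in R^m:\mathbf 1'u=0\}.$$

**Lemma 2** For every agent $j$, the following hold:

(a) The set $C_j$ contains a positive vector.

(b) The differences of elements of $C_j$ generate the $R$-module $M$.

(c) If $p\in\bigcup_lC_l$ is positive, then every element of $M$ is a finite sum $\sum_k\beta^{\nu_k}(b_k-p)$ with integers $\nu_k\ge0$ and vectors $b_k\in C_j$.

*Proof.* (a) For each $i$, choose $b_i\in C_i$ whose support is as large as possible. If $(l,i)\in E$, then the support of $\beta b_i+\varepsilon b_l\in C_i$ is the union of the two supports. Hence the support of $b_i$ contains that of $b_l$. By connectivity, all these supports coincide. Since the support of $b_i$ contains $i$, they all equal $V$.

(b) We have $y=\theta(\beta x+\varepsilon y)+(1-\theta)x$ and $\theta\in R$. Therefore, the affine hull of $C_i$ over $R$ contains $C_l$ whenever $(l,i)\in E$. By connectivity, the affine hull of $C_j$ contains $e_1,\dots,e_m$, and the differences of these vectors generate $M$.

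(c) Let $W\subseteq M$ be the set of all such sums, including the empty sum. It is closed under addition and under multiplication by $\beta$. It suffices to prove that $-(b-p)\in W$ for every $b\in C_j$. Indeed, $W$ is then an $R$-module, and part (b) gives $W=M$.

Let $\sigma$ be a convex embedding. By Eq. (2), the closure of $\sigma(C_i)$ contains $\sigma(C_l)$ whenever $(l,i)\in E$. Hence the closure of $\sigma(C_j)$ contains every vertex of the unit simplex. The point $\sigma(p)$ is interior to that simplex.

We can therefore choose $b_1=b,b_2,\dots,b_s\in C_j$ so that, for each of the finitely many convex $\sigma$, the point $\sigma(p)$ is interior to the convex hull of $\sigma(b_1),\dots,\sigma(b_s)$. Here interiors are taken in the hyperplane $\mathbf 1'x=1$. Consequently, for each convex $\sigma$, the image under $\sigma$ of the linear system

$$\sum_{h=1}^sq_h(b_h-p)=0\tag{6}$$

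has a real solution with all $q_h>0$.

Take a basis for the solutions of Eq. (6) over $K$. Each $\sigma$ maps it to a basis for the corresponding real solutions. By (F2), we can approximate the coordinates of the positive solutions in these bases by elements of $K$, simultaneously for all convex $\sigma$. This gives a solution $q\in K^s$ with $\sigma(q_h)>0$ for all $h$ and all convex $\sigma$.

Let $P$ be the minimal polynomial of $\beta$. Write $q_h=F_h(\beta)$ with $F_h\in\mathbb Q[z]$ and $\deg F_h<\deg P$. By (4), $F_h$ is positive at every nonnegative root of $P$. Thus the set $\{z\ge0:F_h(z)+P(z)^2\le0\}$ is compact and contains no root of $P$. It follows that, for a large integer $c$, all the polynomials $F_h+cP^2$ are positive on $[0,\infty)$.

Multiply these polynomials by a common power of $1+z$ and by a common denominator. By (F1), we obtain $Q_h\in\mathbb N[z]$ with $Q_h(0)\ge1$ and $\sum_hQ_h(\beta)(b_h-p)=0$. Therefore,

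$$-(b-p)=(Q_1(\beta)-1)(b_1-p)+\sum_{h\ge2}Q_h(\beta)(b_h-p)\in W.\qquad∎$$

We can now solve the relaxed problem.

**Lemma 3** There is an integer $N$ such that $C_1^N\cap\dots\cap C_m^N\neq\emptyset$.

*Proof.* Let $(l,j),(j,i)\in E$, where possibly $l=i$. Let $p\in C_l$ be positive, and fix $x\in C_i$. Given $u\in M$, use Lemma 2(c) to write

$$\theta(u-x+p)=\sum_{k=1}^s\beta^{\nu_k}(b_k-p),\qquad b_k\in C_j.$$

By Eq. (2), each vector $p+\beta^{k+\nu_k}(b_k-p)$ lies in $C_j$. Hence Eq. (3) gives

$$p+\beta^su\in C_i.\tag{7}$$

Taking $u=0$ shows that $p\in C_i$. Thus a positive vector in $C_l$ belongs to $C_h$ whenever there is a walk of even length from $l$ to $h$.

Next, take $u=b-p$ with $b\in C_j$ positive. By Eqs. (7) and (2), the positive vector $p^*=p+\beta^s(b-p)$ lies in both $C_i$ and $C_j$. Since $(j,i)\in E$, every agent is reached by a walk of even length from $i$ or from $j$. Hence $p^*$ lies in every $C_h$, and so in every $C_h^N$ for large $N$. ∎

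### 3.2 Properties of the Reachable Values

To confine the agents to a finite set, we must control their values at the places where multiplication by $\beta$ can make them grow. Let $S$ consist of the finite places with $|\beta|_v>1$ and the archimedean places with $|\beta|_v\ge1$. This set is finite and omits the given embedding $K\subseteq\mathbb R$. It is nonempty by the product formula. Define

$$K_S=\prod_{v\in S}K_v,\qquad\|z\|=\max_{v\in S}|z|_v .$$

For vectors, we take the maximum over the coordinates. Note that $\|yz\|\le\|y\|\,\|z\|$ and $\|\beta^{-1}\|\le1$. A schedule acts on $K_S^m$ through its matrix.

When $\varepsilon=1/q$, the set $S$ consists of the primes dividing $q$. For $z\in R$, a bound on $\|z\|$ is then a bound on the denominator of $z$.

**Lemma 4** The set $\mathbb N[\beta]$ is dense in $K_S$.

*Proof.* We first show that $R$ is dense. The finite places in $S$ are exactly those with $|\theta|_v<1$. Hence, for $z\in O_S$, the number $\theta^nz$ is an algebraic integer for large $n$. Let $f$ be the index of $\mathbb Z[\theta]$ in the ring of integers of $K$. Then $fz\in\varepsilon^n\mathbb Z[\theta]\subseteq R$. Thus $R$ contains $fO_S$, which is dense by (F2).

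The closure of $\mathbb N[\beta]$ is closed under sums and products, so it remains to show that it contains $-1$. Consider the real polynomial with constant term $1$ whose roots are the conjugates of $\beta$ of modulus at least $1$. By (4), it is positive on $[0,\infty)$. By (F1), it has a multiple $F$ with nonnegative coefficients and $F(0)=1$.

Let $\delta>0$. Choose an integer $g\ge1$ with $|g\beta^\nu|_v<\delta$ for all finite $v\in S$ and all $0\le\nu\le\deg F$. By Dirichlet's theorem, there are integers $n\ge1$ for which all the coefficients of $nF$ are arbitrarily close to integers. Rounding them gives $H\in\mathbb N[z]$ with $H(0)=n$ and $\deg H\le\deg F$.

At a finite place $v\in S$, the ultrametric inequality gives $|gH(\beta)|_v<\delta$. At an archimedean place in $S$, the polynomial $F$ vanishes at the image of $\beta$, so the same bound holds once the rounding error is small enough. Hence $gH(\beta)-1\in\mathbb N[\beta]$ is within $\delta$ of $-1$. ∎

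The next lemma says that, up to a scaling of the initial vector, the delayed system is approximately controllable in $K_S^m$.

**Lemma 5** Let $x\in K^m$ be nonconstant, let $U\subseteq K_S^m$ be nonempty and open, and let $\delta>0$. Then there are a nonzero $c\in K$ with $\|cx\|<\delta$ and a schedule that takes $cx$ into $U$.

*Proof.* Assign to each agent $l$ a neighbor $\pi(l)$. By connectivity, we can do this so that $x_{j_0}\ne x_{\pi(j_0)}$ for some $j_0$. Fix $i_0$ with $(j_0,i_0)\in E$. We start the system from $cx$, where $c\ne0$ will be chosen later. Agent $l$ can then read $p_l=cx_{\pi(l)}$ at any time.

For $(j,i)\in E$ and $\lambda=\varepsilon\sum_{k=1}^s\beta^{\nu_k}\in\varepsilon\mathbb N[\beta]$, we define a *move* from the current state $y$. Fix $n\ge0$ with $n\ge k+\nu_k$ for all $k\le s$.

1. Every agent $l\ne i$ reads $p_l$ a total of $n$ times.
2. Agent $i$ reads $p_j+\beta^{k+\nu_k}(y_j-p_j)$ for $k=1,\dots,s$. By Eq. (2), these values are in the history of $j$.
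3. Agent $i$ reads $p_i$ a total of $n-s$ times.

By Eqs. (2) and (3), the new state $y^+$ is given by

$$y_l^+=\beta^ny_l+(1-\beta^n)p_l\qquad(l\ne i),$$

$$y_i^+=\beta^n\big(y_i+\lambda(y_j-p_j)\big)+(\beta^{n-s}-\beta^n)p_j+(1-\beta^{n-s})p_i .$$

Since $\|\beta^{-1}\|\le1$, it follows that

$$y^+=\beta^n\big(y+\lambda(y_j-p_j)e_i+\rho\big),\qquad\|\rho\|\le4\|cx\|.\tag{8}$$

Let $\Gamma_{ij}(\lambda)=I+\lambda e_ie_j'$. The family of these matrices with $(j,i)\in E$ and $\lambda\in K$ is closed under inversion. For distinct $i,j,l$, the commutator of $\Gamma_{ij}(\lambda)$ and $\Gamma_{jl}(1)$ is $\Gamma_{il}(\lambda)$. Hence, by connectivity, the family generates $SL_m(K)$.

This group is transitive on the nonzero vectors of $K^m$, and $U$ contains such a vector by (F2). Thus some product $\Gamma$ of members of the family satisfies $\Gamma e_{i_0}\in U$. By Lemma 4 and continuity, we may assume that every parameter in this product lies in $\varepsilon\mathbb N[\beta]$. The product $\Gamma$ does not depend on $c$.

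Given $c$, use Lemma 4 to choose $\lambda_0\in\varepsilon\mathbb N[\beta]$ with

$$\|\lambda_0\,c\,(x_{j_0}-x_{\pi(j_0)})-1\|\le\|c\|.$$

Perform the move for $(j_0,i_0)$ and $\lambda_0$. The bound on $\rho$ in Eq. (8) does not depend on $\lambda_0$, so the state becomes $\beta^{n_0}(e_{i_0}+O(\|c\|))$ for some $n_0\ge0$. Here and below, the implied constants do not depend on $c$.

Now perform the moves that correspond to the factors of $\Gamma$, from right to left. By Eq. (8) and $\|\beta^{-1}\|\le1$, each of them takes a state $\beta^t\xi$ with $t\ge0$ to $\beta^{t+n}(\Gamma_{ij}(\lambda)\xi+O(\|c\|))$. The final state is therefore

$$\beta^{t}\big(\Gamma e_{i_0}+O(\|c\|)\big)\qquad\text{for some }t\ge0.$$

By (F2), we can choose $c\ne0$ so small that this state lies in $\beta^tU$ and $\|cx\|<\delta$. The same schedule takes $\beta^{-t}cx$ into $U$, and $\|\beta^{-t}cx\|<\delta$. ∎

We use this controllability to give every agent a rich history.

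**Lemma 6** Let $x\in K^m$ be nonconstant and let $r>0$. There are a nonzero $c\in K$ and a schedule such that, starting from $cx$, the following hold at the end of the schedule:

(a) Every current value $z$ satisfies $\|z\|\le1$.

(b) For every $g\in K_S$ with $\|g\|\le r$, the history of every agent contains a value $y$ with $\|y-g\|\le1$.

*Proof.* The ball $\{\|g\|\le r\}$ is compact. Choose $g_1,\dots,g_h$ so that every point of the ball is within $1/2$ of one of them, and $g_h=0$. Let $D_s\subseteq K_S^m$ be the open ball of radius $1/2$ around $g_s\mathbf 1$.

We construct nonempty open sets $U_s\subseteq D_s$ backwards, starting with $U_h=D_h$. Given $U_{s+1}$, apply Lemma 5 to the set $U_{s+1}-g_s\mathbf 1$ with $\delta=1/2$. We obtain a scalar $c_s$ and a schedule with matrix $\Phi_s$. Since $\Phi_s\mathbf 1=\mathbf 1$, this matrix takes the point $g_s\mathbf 1+c_sx$ of $D_s$ into $U_{s+1}$. Hence $U_s=D_s\cap\Phi_s^{-1}(U_{s+1})$ is nonempty and open.

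Finally, use Lemma 5 to take some $cx$ into $U_1$, and then run the schedules with matrices $\Phi_1,\dots,\Phi_{h-1}$ in this order. The state visits $D_1,\dots,D_h$ and ends in $D_h$, which proves both claims. ∎

We can now dispense with rollback.

**Lemma 7** Every nonconstant $x\in K^m$ is taken to a constant vector by some schedule.

*Proof.* Let $\|z\|_*$ be the maximum of $|z|_v$ over the archimedean places outside $S$, so that $\mu=\|\beta\|_*<1$. Let $N$ be as in Lemma 3, and set

$$\kappa=\max\{\|\beta\|+\|\varepsilon\|,\ \|\beta\|_*+\|\varepsilon\|_*\}\ge1.$$

Run the schedule of Lemma 6 from $cx$, with $r=\|\theta\beta\|\kappa^{N+1}$. Let $H$ be the finite set of all values held so far. Choose $D>0$ such that

$$\|y\|_*\le D\quad\text{and}\quad\|\varepsilon y\|_*\le(1-\mu)D/2\qquad\text{for all }y\in H.$$

All values, past and future, lie in the $R$-module $L$ generated by the coordinates of $cx$. Define

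$$\Omega_n=\{z\in L:\ \|z\|\le\kappa^{n+1},\ \|z\|_*\le\kappa^nD\}.$$

These sets are nested, the current values lie in $\Omega_0$, and

$$\beta\Omega_n+\varepsilon\Omega_n\subseteq\Omega_{n+1}.\tag{9}$$

At a finite place $v\notin S$, every $z\in L$ satisfies $|z|_v\le\max_i|cx_i|_v$. Hence $\Omega_N$ is finite by (F3). From now on, we call a read *allowed* if its result lies in $\Omega_N$, and we perform only allowed reads.

*Every agent can always return to $\Omega_0$.* Suppose that an agent holds $z\in\Omega_N$. By Lemma 6(b), the history of a neighbor contains some $y\in H$ with $\|y+\theta\beta z\|\le1$. Reading it gives $z^+=\varepsilon(y+\theta\beta z)$, and

$$\|z^+\|\le\kappa,\qquad\|z^+\|_*\le\mu\|z\|_*+(1-\mu)D/2.$$

This read is allowed, and finitely many such reads bring the agent into $\Omega_0$.

*The histories can be saturated.* All histories remain inside the finite set $H\cup\Omega_N$. Perform a finite sequence of allowed reads that maximizes the sum of their cardinalities. After this point, no sequence of allowed reads can enlarge any history.

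Let $Z_i$ be the set of values that agent $i$ can reach from this point by zero or more allowed reads, while the other agents are idle. By maximality, *all of $Z_i$ is already in the history of agent $i$*. Consequently,

$$z\in Z_i,\quad y\in Z_j,\quad(j,i)\in E,\quad\beta z+\varepsilon y\in\Omega_N\quad\Longrightarrow\quad\beta z+\varepsilon y\in Z_i.\tag{10}$$

*The sets $Z_i$ have a common point.* Since every agent can return to $\Omega_0$, we can choose $\xi_i\in Z_i\cap\Omega_0$ for each $i$. Let $\xi=(\xi_1,\dots,\xi_m)'$. By induction, Eqs. (5), (9) and (10) give

$$\{b'\xi:\ b\in C_i^n\}\subseteq Z_i\cap\Omega_n\qquad\text{for all }i\text{ and }0\le n\le N.$$

By Lemma 3, some value $z^*$ lies in every $Z_i$.

The agents now move to $z^*$ one after another. They do not interfere with each other, because every value they need is already in a neighbor's history. The complete schedule takes $cx$, and therefore also $x$, to a constant vector. ∎

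### 3.3 Exact Consensus Result

**Proposition 1** Let the Connectivity assumption hold [cf. Assumption 1], and let $0<\varepsilon<1$. Then:

(a) An exact schedule with constant gain $\varepsilon$ exists if and only if $1/\varepsilon$ is an algebraic integer with no negative real conjugate.

(b) When such a schedule exists, it can be chosen to deliver one message per slot and to have matrix $\mathbf 1w'$ with $w$ arbitrarily close to any prescribed stochastic vector.

*Proof.* (a) Sufficiency follows from Lemma 7 and Lemma 1 with $\mathbb F=K$.

For necessity, take an exact schedule, in which an agent may receive several messages in one slot. Replace $\varepsilon$ by an indeterminate $z$, so that Eq. (1) becomes

$$x_i(k+1)=x_i(k)+z\sum_{j\in J_i(k)}\big(x_j(k-t_{ij}(k))-x_i(k)\big)\tag{11}$$

for certain sets $J_i(k)$ of neighbors. Start from $x(0)=e_1$. All the differences $x_i(T)-x_j(T)$ are integer polynomials in $z$ that vanish at $\varepsilon$. The polynomial $x_1(T)-x_2(T)$ has constant term $1$. Reversing its coefficients gives a monic integer polynomial with root $1/\varepsilon$.

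Suppose that $\varepsilon$ has a negative conjugate $\varepsilon^*$. The differences vanish at $\varepsilon^*$ too, so the run with $z=\varepsilon^*$ ends at a constant vector. We claim that $\max_ix_i(k)$ is nondecreasing in this run. If this holds up to time $k$, then an agent attaining the maximum at time $k$ holds a value at least as large as every present or past value. Since $z<0$, Eq. (11) shows that its value does not decrease, and the claim follows by induction. Similarly, the minimum is nonincreasing. The maximum and minimum therefore differ by at least $1$ at time $T$, a contradiction.

(b) The schedules of Lemma 7 deliver one message per slot. To control $w$, let agent $i$ start with the vector $e_i$, so that the agents' values are the rows of the schedule's matrix. Set $X_0=\{e_1,\dots,e_m\}$ and $X_{n+1}=\beta X_n+\varepsilon X_n$. The union of these sets is dense in the unit simplex, since a closed set that is stable under $(x,y)\mapsto\beta x+\varepsilon y$ is convex (cf. [4, Proposition 2.16]).

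By Eq. (2), a value once held can be relayed along a path to any agent with arbitrarily small error. An agent can approximate $\beta x+\varepsilon y$ by repeatedly reading an approximation of $x$ and then reading an approximation of $y$ once. By induction on $n$, we can therefore place arbitrarily good approximations of all points of $X_n$ in every history.

Further repeated reading brings all agents arbitrarily close to the prescribed vector. We then append an exact schedule. The resulting common value $w$ is a convex combination of these values, so it is equally close. ∎

### 3.4 Dependence on the Delay Bound

We now let the weights vary and prescribe the largest delay $d$, which is $B_1-1$ in the notation of [9].

**Proposition 2** Let the Connectivity assumption hold [cf. Assumption 1]. Let $0<\alpha<1$, and let $d\ge1$ be an integer. Consider the schedules with all self-weights at least $\alpha$ and all delays at most $d$.

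(a) Suppose that

$$1-\alpha\le\frac{d^d}{(d+1)^{d+1}}\,\alpha^{d+1}.\tag{12}$$

Let $\zeta$ be the largest positive root of $\zeta^d(\alpha-\zeta)=1-\alpha$. Then every run satisfies

$$\max_i|x_i(k)-c|\ge\zeta^k\max_i|x_i(0)-c|\qquad\text{for all }k\text{ and all }c\in\mathbb R.$$

In particular, no nonconstant initial vector reaches consensus in finite time.

(b) If Eq. (12) fails and the network has a two-way link, then one of these schedules is exact.

*Proof.* The right-hand side of Eq. (12) is the maximum of $z^d(\alpha-z)$ over $z>0$.

(a) By this observation, $\zeta$ exists and $0<\zeta<\alpha$. Let $\Delta(k)=\max_i|x_i(k)-c|$, and assume inductively that $\Delta(s+1)\ge\zeta\Delta(s)$ for all $s<k$. Then $\Delta(k-t)\le\zeta^{-d}\Delta(k)$ for $0\le t\le\min\{d,k\}$. Applying Eq. (1) to an agent that attains $\Delta(k)$, we obtain

$$\Delta(k+1)\ge\big(\alpha-(1-\alpha)\zeta^{-d}\big)\Delta(k)=\zeta\Delta(k).$$

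(b) Let $(u,v),(v,u)\in E$. Suppose that $u$ and $v$ hold values $(s,-s)$. Let each of them use self-weight $\alpha$ and the other's value from time $\max\{k-d,0\}$. Their values at time $k$ are $r(k)(s,-s)$, where

$$r(0)=1,\qquad r(k+1)=\alpha r(k)-(1-\alpha)\,r(\max\{k-d,0\}).$$

Suppose that $r(k)>0$ for all $k$. Then the ratios $q_k=r(k+1)/r(k)$ lie in $(0,\alpha)$ and satisfy

$$q_k=\alpha-\frac{1-\alpha}{q_{k-1}\cdots q_{k-d}}\qquad\text{for }k\ge d.$$

Hence $q=\limsup q_k$ is positive and $q\le\alpha-(1-\alpha)q^{-d}$. This implies Eq. (12), contrary to our hypothesis.

Thus there is a first $k$ with $r(k)\le0$. If $r(k)=0$, then $r(k+1)<0$, because $d\ge1$. In either case, the pair can *flip*, that is, multiply both of its values by the same negative number. It can also reach $(0,0)$, by suitably lowering the weight of the received values in the slot that produces $r(k)$.

Now let $x\in\mathbb R^m$ be nonconstant. If $x_u=x_v$, take a shortest path to $\{u,v\}$ from the set of agents holding a different value. Let the agents after the first on this path update in turn, each from its predecessor. This makes $x_u\ne x_v$. After subtracting a constant, we may assume that $x_u=-x_v\ne0$.

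We set the other agents to zero in order of decreasing distance from $\{u,v\}$. For an agent $i$ with $x_i\ne0$, take a shortest path from $\{u,v\}$ to $i$, and flip the pair if necessary so that the first agent on the path has the sign opposite to $x_i$. Each intermediate agent in turn averages with its predecessor, without delay and with self-weight $\alpha$, until it has this sign too. Agent $i$ does the same, but lowers the weight of the last message so as to stop at exactly zero. The intermediate agents are closer to the pair than $i$, so no agent treated earlier is disturbed.

Finally, the pair moves to $(0,0)$. Lemma 1 with $\mathbb F=\mathbb R$ completes the proof. ∎

Without delays, self-weights above $1/2$ make every update matrix strictly diagonally dominant, which rules out exact schedules. On networks with a two-way link, Proposition 2 shows that one slot of delay raises the threshold to $2\sqrt2-2\approx0.828$. For large $d$, the threshold is $1-(\omega+o(1))/d$, where $\omega\approx0.278$ solves $\omega e^{\omega+1}=1$.

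In particular, as $\varepsilon\to0$, an exact schedule with constant gain $\varepsilon$ and at most one message per agent and slot needs a delay of at least $(\omega-o(1))/\varepsilon$. The example of Section 2.2 attains this order for two agents and $\varepsilon=1/q$.

## 4 Conclusions

We determined the constant gains for which a choice of message timing makes the consensus algorithm terminate. The criterion is arithmetic, and it is the same for all strongly connected networks with at least two agents. The proof solves a problem with rollback, and then removes the rollback by saturating the agents' histories inside a finite set. For variable weights and networks with a two-way link, we also found the exact trade-off between the self-weights and the delay bound.

We have not determined the smallest length and delay of an exact constant-gain schedule, or which weight vectors $w$ can be attained exactly. It also remains open how the criterion changes when each message may be delivered only once, or only in the order in which it was sent.
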